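# Procrastination with Pseudo-Ordinals: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambainis, Freivalds and Smith showed that mindchange counters ranging over suitable linear orders define inference types that differ both from those given by constructive ordinals and from identification in the limit. We give a short, self-contained proof of this result in full generality. The order comes from one explicit sequence of rational numbers. The separating class consists of possible histories of the counter itself. A single lemma gives both non-identifiability results.

## 1 Introduction

In Gold's model of learning [Gol67], a machine may revise its conjecture any finite number of times. Freivalds and Smith [FS93] required it to pay for each revision by lowering a constructive ordinal. Ambainis, Freivalds and Smith [AFS99] replaced the ordinal by a *constructive pseudo-ordinal*, a linear order with notations that has infinite descending chains but no recursive ones. Their main result has three parts. Such orders exist; each of them permits the identification of a class that no ordinal permits; and none of them permits the identification of a dense class. We reprove these statements, which are Theorems 1–4 of [AFS99]. We do not treat that paper's further comparisons with ordinals up to $\omega^2$.

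The closest related work is by Sharma, Stephan and Ventsov [SSV04]. They independently separated ordinal counters, linearly ordered counters and unrestricted learning, and they characterized ordinal bounds by convergence on all inputs. Recursive orders of type $\omega+\omega^*$ without recursive descending chains go back to Tennenbaum and Denisov (see [Ros82]). Such orders are usually built in stages, either by a priority argument or, as by Marcone and Shore [MS11], from the true stages of an enumeration. We assume none of these results.

The simplification has three sources.

1. The order is given by a formula. We add one term to each partial sum of Specker's series [Spe49] and use the ordinary order of the rationals. Dekker's true stages [Dek54] supply the descending chain, and the standard device of multiplying by $\omega$ supplies the notations. There is no stage construction, and there are no notations whose meaning depends on the halting problem, as there are in [AFS99].
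2. The functions to be learned list the successive contents of the counter, so the learner only copies its input. This adapts the familiar use of nonincreasing functions as examples for mindchange bounds. It replaces the simultaneous construction of positions, notations and functions in [AFS99], together with the induction that matches them to a learner.
3. Both lower bounds follow from one lemma that forces mindchanges. The idea of forcing them goes back to [Gol67], and the connection between ordinal bounds and isolated points is due to Apsītis [Aps94].

## 2 Preliminaries

### 2.1 Identification of recursive functions

An inductive inference machine (IIM) is an algorithm that reads $f(0),f(1),\dots$ and from time to time outputs a program, called a conjecture. It *identifies* $f$ if its conjectures converge to a program for $f$. It identifies a class if it identifies every member. $EX$ is the collection of identifiable classes of recursive functions. A *mindchange* is the output of a conjecture different from the preceding one.

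A *segment of* a class $U$ is a finite initial segment of a member of $U$. The class has *no isolated points* if every segment of $U$ is extended by at least two members of $U$. It is *dense* if every finite sequence of natural numbers is a segment of $U$. A dense class is nonempty and has no isolated points.

### 2.2 Systems of notations

Let $A$ be a linearly ordered set with a greatest element. An element is a *successor* if it has an immediate predecessor. It is a *limit* if it is neither a successor nor the least element. The next definition is Kleene's [Kle38], as extended to linear orders in [AFS99]. As usual, $\varphi_e$ is the function computed by program $e$.

**Definition 1** *A system of notations $S$ for $A$ consists of a map $v_S$ from a set $D_S\subseteq\mathbb N$ onto $A$ and partial recursive functions $k_S,p_S,q_S$ such that, for all $x\in D_S$:*

1. *$k_S(x)$ is $0$, $1$ or $2$ according as $v_S(x)$ is least, a successor or a limit;*
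2. *if $v_S(x)$ is a successor, then $p_S(x)$ denotes its immediate predecessor;*
3. *if $v_S(x)$ is a limit, then $\varphi_{q_S(x)}(0),\varphi_{q_S(x)}(1),\dots$ denote elements that converge to $v_S(x)$ from below.*

In the system we construct, the sequences in item 3 are strictly increasing. We do not assume this of other systems.

**Definition 2** *The pair $(A,S)$ is a constructive pseudo-ordinal if $A$ has an infinite descending chain, but no recursive sequence of notations denotes such a chain.*

### 2.3 Mindchange counters

An *$S$-machine* is an IIM with a counter, which initially holds a notation for the greatest element of $A$. With every mindchange, the machine must replace the contents of the counter by a notation for a smaller element. The counter never goes up. $EX_S$ is the collection of classes identified by $S$-machines, so $EX_S\subseteq EX$.

Let $\Omega$ be the set of constructive ordinals. For $\alpha\in\Omega$, taking $A=\{\beta:\beta\le\alpha\}$ gives the type $EX_\alpha$. Our results hold for every choice of notations for these ordinals.

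## 3 Main results

We begin with existence, and then compare $EX_S$ with the ordinal types and with $EX$.

**Theorem 1** *There exists a constructive pseudo-ordinal.*

**Proof.** Let $a_1,a_2,\dots$ be a recursive enumeration, without repetitions, of a nonrecursive set $K\subseteq\mathbb N$. Put
$$\rho_s=\sum_{i=1}^{s}2^{-a_i},\qquad \rho=\lim_s\rho_s,\qquad u_0=0,\qquad u_s=\rho_s+2^{-a_s}\quad(s\ge1).$$
Let $L=\{u_s:s\in\mathbb N\}$, ordered as a set of rationals. Since $a_s\to\infty$, we have $u_s\to\rho$.

*$L$ has an infinite descending chain.* Given $N\ge1$, choose $s\ge N$ with $a_s$ as small as possible. All later $a_i$ exceed $a_s$. They do not exhaust the numbers above $a_s$, because $K$ is not cofinite. Hence
$$\rho-\rho_s<\sum_{j>a_s}2^{-j}=2^{-a_s},$$
that is, $u_s>\rho$. Thus infinitely many terms of the convergent sequence $(u_s)$ lie strictly above its limit. It follows that $L$ has an infinite descending chain, and also a greatest element $m$.

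*No such chain is recursive.* An infinite descending chain in $L$ consists of terms $u_s$ with distinct indices, so it converges to $\rho$ from above. Suppose it is recursive. Given $n$, search for a member $r$ of the chain and an $s$ with $r-\rho_s<2^{-n}$. The search succeeds, and then $\rho-\rho_s<2^{-n}$. So $n\in K$ if and only if $n\in\{a_1,\dots,a_s\}$. This decides $K$, a contradiction.

*Notations.* Order $L\times\mathbb N$ lexicographically, and let $A$ consist of the pairs $\le(m,0)$. Denote each pair by its code in a standard effective coding of $\mathbb Q\times\mathbb N$. The least element is $(0,0)$, and $(r,n+1)$ is the successor of $(r,n)$. Each remaining element $(r,0)$, $r>0$, is the limit of the sequence
$$\bigl(\max\{u_s: s\le n,\ u_s<r\},\ n\bigr),\qquad n=0,1,2,\dots$$
Indeed, the maximum exists because $u_0=0$, and the sequence is strictly increasing, stays below $(r,0)$ and eventually passes every $(u_s,j)$ with $u_s<r$. It is computable uniformly in $r$. This gives $k_S$, $p_S$ and $q_S$.

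The map $r\mapsto(r,0)$ carries an infinite descending chain of $L$ into $A$. Conversely, along an infinite descending chain in $A$ the first coordinate never rises, and it falls infinitely often because $\mathbb N$ is well-ordered. If the chain were recursive, listing its first coordinates without repetitions would give a recursive infinite descending chain in $L$. $\square$

Both separations rest on the following lemma.

**Lemma 1** *Let $S$ be any system of notations for a linear order $A$. Suppose that $U\in EX_S$ is nonempty and has no isolated points. Then $A$ has an infinite descending chain. If $U$ is dense, some recursive sequence of notations denotes such a chain.*

**Proof.** Let the $S$-machine $M$ identify $U$. For a finite sequence $\sigma$, run $M$ on $\sigma$ for $|\sigma|$ steps, in which it reads at most $|\sigma|$ values. Let $M(\sigma)$ be its latest conjecture, or "?" if there is none. This is a total recursive function of $\sigma$.

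Every segment $\sigma$ of $U$ extends to a segment $\tau$ of $U$ with $M(\tau)\notin\{M(\sigma),?\}$. To see this, take two members of $U$ extending $\sigma$. At least one of them is not computed by $M(\sigma)$. Since $M$ identifies that function, any long enough initial segment of it serves as $\tau$.

Iterating from the empty sequence gives segments $\sigma_0\subset\sigma_1\subset\cdots$ along which $M$ makes infinitely many mindchanges. The notations put in the counter at these mindchanges denote an infinite descending chain. If $U$ is dense, every finite sequence is a segment of $U$, so each $\tau$ can be found by exhaustive search. The sequence of notations is then recursive. $\square$

**Theorem 2** *For every constructive pseudo-ordinal $(A,S)$,*
$$EX_S\not\subseteq\bigcup_{\alpha\in\Omega}EX_\alpha .$$

**Proof.** Write $x\to y$ if either $k_S(x)=1$ and $y=p_S(x)$, or $k_S(x)=2$ and $y=\varphi_{q_S(x)}(n)$ for some $n$. This relation is recursively enumerable. If $x$ is a notation and $x\to y$, then $y$ is a notation for a smaller element.

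As in [AFS99], call a notation $x$ *large* if there is an infinite chain $v_S(x)>b_1>b_2>\cdots$. In that case Definition 1 gives a $y$ with $x\to y$ and $v_S(y)\ge b_1$. Hence
$$\text{for every large }x\text{ there is a large }y\text{ with }x\to y.\tag{$*$}$$
Fix a notation $t$ for the greatest element of $A$. It is large. Let $U$ be the class of eventually constant sequences $f$ of large notations such that $f(0)=t$ and, for all $n$,
$$f(n+1)=f(n)\quad\text{or}\quad f(n)\to f(n+1).$$
Every member of $U$ is recursive, being eventually constant.

*$U\in EX_S$.* The machine starts with $t$ in its counter and conjectures the constant function $t$. Whenever it reads a value $y=f(n)$ different from the contents $x$ of its counter, it waits until $x\to y$ is enumerated. It then puts $y$ in the counter and conjectures the function $f(0),\dots,f(n-1),y,y,\dots$. On every input, each mindchange lowers the counter, so this is an $S$-machine. On $f\in U$ every wait ends, and the last conjecture is correct.

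*$U\notin EX_\alpha$ for every $\alpha$.* The class $U$ contains the constant function $t$. Let $\sigma$ be a segment of $U$ ending in $x$, and take $y$ from $(*)$. Then $\sigma xxx\cdots$ and $\sigma yyy\cdots$ are different members of $U$. So $U$ has no isolated points. By Lemma 1, no machine with a well-ordered counter identifies $U$. $\square$

**Theorem 3** *For every constructive pseudo-ordinal $(A,S)$, no dense class belongs to $EX_S$. In particular, $EX_S\subsetneq EX$.*

**Proof.** The first statement follows from Lemma 1 and Definition 2. For the second, the class of functions of finite support is dense. It is identified by the machine that first conjectures the zero function and, after each nonzero value, conjectures the data read so far followed by zeros. $\square$
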